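# MARGINAL AND PROXIMITY ANALYSIS OF THE UNIFORM OPTIMAL SOLUTION IN SEPARABLE CONVEX MIXED INTEGER PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study how a uniformly random optimal solution responds to changes in the right-hand side and the cost coefficients. The programs may be continuous, integer, or mixed. They have a fixed constraint matrix, a separable convex objective, and nonempty bounded optimal sets. First, we couple the random solutions of the original and the perturbed program so that their difference is one that also occurs between two programs with unique optimal solutions (in the mixed case, a limit of such differences). The same holds for Gibbs distributions of finite variance at any common temperature. Second, for integral matrices we prove the proximity theorem of Cook, Gerards, Schrijver, and Tardos in distribution. In particular, let $A$ be an integral $m\times n$ matrix of rank $m$ with subdeterminants at most $\Delta$ in absolute value. If the polytope $\{x: Ax=b,\ l\le x\le u\}$ contains an integer point, then a uniform integer point and a uniform real point of it can be coupled within $(n-m)\Delta$ in every coordinate. For bounded pure integer programs we also obtain a concentration inequality and an exact criterion for four-term inequalities between numbers of solutions.

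Key words: Sensitivity analysis, mixed integer programming, proximity, coupling, Graver basis.

AMS subject classification: 90C31, 90C10, 90C11, 60E15.

## 1 Introduction

When a model has many optimal solutions, its sensitivity to the data depends on the rule used to choose among them. Holder, Sturm, and Zhang [18] studied the analytic center of the optimal set of a linear program. They proved that this point, and the central path leading to it, respond to a right-hand side change at a rate bounded by a condition number $\chi_A$ of the constraint matrix. Their argument differentiates the optimality conditions, and so does not apply to integer variables. A rule that makes sense with or without integrality is to choose an optimal solution uniformly at random. This rule describes the whole optimal set. In a 0–1 model, for instance, its mean gives the fraction of the optimal plans that use each activity.

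Two questions about a perturbed optimal set should be kept apart:

- Is every optimal solution close to some optimal solution of the perturbed program?
- Can the optimal solutions be moved a short distance so that the uniform distribution on the old optimal set becomes the uniform distribution on the new one?

The first question is classical. Hoffman [17] treated linear systems, and Cook, Gerards, Schrijver, and Tardos [5] treated integer programs. Separable convex objectives are covered by Granot and Veinott [13] and by Hochbaum and Shanthikumar [16], and bounds independent of the number of variables are due to Eisenbrand and Weismantel [9]. Such results do not answer the second question, because nearby sets may distribute their mass very differently. The triangle with vertices $(0,0)$, $(1,0)$, $(0,\varepsilon)$ lies within $\varepsilon$ of its base, yet the two centroids are at least $1/6$ apart.

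Couplings of the kind sought in the second question are known for special structures. Efron's theorem [7] covers the single constraint $x_1+\dots+x_n=b$; see Saumard and Wellner [24] for later work. Holley's theorem [19] requires a lattice condition. The results of Feder and Mihail [10] and of Pemantle and Peres [23] rest on negative dependence. For unimodular matrices, Leake and Mohammadi Yekta [21] recently showed that the number of integer solutions is log-concave along lines of right-hand sides.

We answer the second question for every constraint matrix, provided that the objective is separable and convex and the optimal sets are nonempty and bounded. A uniformly random optimal solution needs only those displacements that a unique optimal solution can be forced to make, together with their limits in the mixed case. The reason is a general principle, Theorem 3.1, that turns an exchange argument for minimizers into a coupling of probability distributions.

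Notation is collected in Section 2. Section 3 proves the coupling theorem and derives the marginal bounds. Section 4 treats proximity, concentration, and the number of solutions, and Section 5 closes with some remarks.

## 2 Notation and Terminology

Let $A\in\mathbb R^{m\times n}$ and $I\subseteq\{1,\dots,n\}$. We consider

$$
\begin{aligned}
(P)_{(b,c,I)}\qquad &\text{minimize} && f(x)+c^Tx\\
&\text{subject to} && Ax=b,\\
& && x_i\in\mathbb Z,\quad i\in I,
\end{aligned}
$$

where $f(x)=\sum_i f_i(x_i)$ and each $f_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous. A linear objective with bounds $l\le x\le u$ is obtained by letting $f$ be the *indicator* of this box, which is $0$ on the box and $+\infty$ elsewhere. The program is *continuous* if $I=\emptyset$ and *pure integer* if $I=\{1,\dots,n\}$. We take $A$ to have full row rank, although this is used only in the numerical bounds.

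The feasible set $\mathcal P$ consists of the points that satisfy the constraints and have $f(x)<\infty$. The optimal set is $\mathcal P^*$. Each is a countable union of convex sets, one for every value of $x_I$, and its *dimension* is the largest dimension of these convex sets. We write $\lambda_d$ for $d$-dimensional Hausdorff measure on $\mathbb R^n$. Thus $\lambda_0$ is counting measure, $\lambda_d$ is ordinary volume on each $d$-dimensional affine subspace, and every $\lambda_d$ is translation invariant.

For a *temperature* $\mu\ge0$, the *random solution* of $(P)_{(b,c,I)}$ is defined as follows.

- If $\mu=0$, its density with respect to $\lambda_{\dim\mathcal P^*}$ is constant on $\mathcal P^*$ and zero elsewhere. We call this the *uniform optimal solution*.
- If $\mu>0$, its density with respect to $\lambda_{\dim\mathcal P}$ is proportional to $\exp(-(f(x)+c^Tx)/\mu)$ on $\mathcal P$ and zero elsewhere. This is the Gibbs distribution.

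A program is *admissible* at $\mu=0$ if $\mathcal P^*$ is nonempty and bounded. It is admissible at $\mu>0$ if $\mathcal P\neq\emptyset$ and the Gibbs distribution exists and has finite variance. A program with a nonempty bounded feasible set is admissible at every temperature.

We compare $(P)_{(b,c,I)}$ with $(P)_{(b+\delta b,\,c+\delta c,\,I')}$ and denote their random solutions by $X$ and $X'$. The changes $\delta b$ and $\delta c$ need not be small.

**Assumption:** The two programs have the same $A$, $f$, and $\mu$, and both are admissible.

A *coupling* is a joint distribution of $(X,X')$ under which each vector has its prescribed law. Assertions about coupled vectors are understood to hold with probability one.

We write $v\sqsubseteq g$ if each $v_i$ lies in the closed interval between $0$ and $g_i$. Convexity of the $f_i$ gives

$$
f(x+v)+f(y-v)\le f(x)+f(y)\qquad\text{whenever } v\sqsubseteq y-x. \tag{2.1}
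$$

We write $v\sqsubset g$ if $v\sqsubseteq g$ and, in addition, $|v_i|<|g_i|$ for every $i\notin I\cap I'$ with $v_i\ne0$. Set

$$
\Lambda=\{v: Av=0,\ v_i\in\mathbb Z \text{ for } i\in I\cup I'\}.
$$

The set of *irreducible displacements* is

$$
\mathcal M(\delta b,\delta c)=\left\{g:\ 
\begin{array}{l}
Ag=\delta b,\quad g_i\in\mathbb Z\text{ for } i\in I\cap I',\\
\delta c^Tv<0\text{ for all } v\in\Lambda\setminus\{0\}\text{ with } v\sqsubset g
\end{array}\right\}. \tag{2.2}
$$

For $\delta c=0$, the last condition says that no nonzero $v\in\Lambda$ has $v\sqsubset g$. If both programs are pure integer, $\sqsubset$ is the same as $\sqsubseteq$. If both are continuous, the two relations define the same set (2.2), since $v$ may be halved.

A *basic solution* of $Az=\delta b$ has $z_B=A_B^{-1}\delta b$ and is zero off $B$, for some nonsingular $m\times m$ submatrix $A_B$. With $\|\cdot\|$ the Euclidean norm, the condition number of Dikin, Stewart, and Todd is (see [11, 18])

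$$
\chi_A=\sup\{\|(ADA^T)^{-1}AD\|: D\text{ positive diagonal}\}=\max_B\|A_B^{-1}\|. \tag{2.3}
$$

A *circuit* is a nonzero element of the null space of $A$ with minimal support. If $A$ is integral, $\Delta$ denotes the largest absolute value of a subdeterminant of $A$. By Cramer's rule, each circuit then has a positive multiple that is integral with entries at most $\Delta$ in absolute value.

The *Graver basis* [14] of an integral matrix consists of the $\sqsubseteq$-minimal nonzero integer vectors in its null space. Every integer null vector $z$ is a sum of Graver elements $z^j\sqsubseteq z$, with repetitions allowed. We use the following estimate.

**Lemma 2.1 (Eisenbrand, Hunkenschröder, and Klein [8])** *If an integral matrix has $m$ rows and entries at most $a$ in absolute value, then each of its Graver elements has $\ell_1$-norm at most $(2ma+1)^m$.*

## 3 Marginal Analysis of the Uniform Optimal Solution

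This section shows that $X'-X$ can be confined to $\mathcal M(\delta b,\delta c)$, that this conclusion is sharp, and that uniform bounds follow from it.

The classical argument for minimizers $x$ and $y$ replaces them by $x+v$ and $y-v$. If this exchange cannot increase the total cost, and both minimizers are unique, then $v$ must be zero. Our first result shows that the same reasoning applies to probability distributions, as long as $v$ is chosen from the difference $y-x$ alone. It assumes no convexity.

**Theorem 3.1** *Let $\lambda$ and $\lambda'$ be translation invariant Borel measures on $\mathbb R^n$. Let $p,q:\mathbb R^n\to[0,\infty)$ be Borel probability densities with respect to $\lambda$ and $\lambda'$, and suppose that $p\lambda$ has finite variance. Call $g\in\mathbb R^n$ excluded if there are a vector $v\neq0$ and an open set $U\ni g$ such that*

$$
p(x+v)\,q(y-v)\ \ge\ p(x)\,q(y)\qquad\text{whenever } y-x\in U. \tag{3.1}
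$$

*Then there is a coupling $(X,Y)$ of $p\lambda$ and $q\lambda'$ such that, with probability one, $Y-X$ is not excluded.*

The proof draws on three earlier ideas. Passing to the sum and difference of two samples goes back to Ginibre [12]. Csikvári and Imolay [6], and then Leake and Mohammadi Yekta [21], proved counting inequalities by grouping pairs of solutions according to their difference. Their observation that each group is a problem of the original kind underlies (3.4) below. Finally, the successive conditioning is a localization scheme in the sense of Chen and Eldan [4].

**Proof.** *Step 1: the coupling.* Let $X$ and $Y_0$ be independent with laws $p\lambda$ and $q\lambda'$, and set $T_0=S_0=X+Y_0$. Suppose that $T_k$ has been defined and that $S_k$ is a function of $T_k$. Draw $\tilde X_k$ so that, given $T_k$, the vectors $X$ and $\tilde X_k$ are independent and identically distributed. Define

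$$
\begin{aligned}
W_{k+1}&=\tilde X_k-X, & T_{k+1}&=(T_k,W_{k+1}),\\
S_{k+1}&=S_k-W_{k+1}, & Y_{k+1}&=S_{k+1}-X .
\end{aligned}
$$

Then $Y_{k+1}=S_k-\tilde X_k$ has the same law as $S_k-X=Y_k$. Hence every $Y_k$ has law $q\lambda'$.

Let $\bar X_k=\mathbb E[X\mid T_k]$ and $\sigma_k^2=\mathbb E\|X-\bar X_k\|^2$. The vector $\bar X_k-W_{k+1}/2$ is a function of $T_{k+1}$, and the conditional mean minimizes the mean square error. Therefore

$$
\sigma_{k+1}^2\le \mathbb E\left\|X-\bar X_k+\tfrac12W_{k+1}\right\|^2
=\tfrac14\,\mathbb E\left\|(X-\bar X_k)+(\tilde X_k-\bar X_k)\right\|^2=\tfrac12\sigma_k^2. \tag{3.2}
$$

Since $\sigma_0<\infty$ and $\mathbb E\|W_{k+1}\|^2=2\sigma_k^2$, we have $\sum_k\mathbb E\|W_k\|<\infty$. So $Y_k=Y_0-W_1-\dots-W_k$ converges almost surely to a vector $Y$, which has law $q\lambda'$. The pair $(X,Y)$ is our coupling.

*Step 2: the exchange inequality is inherited.* Fix $v\ne0$ and an open set $U$ satisfying (3.1). Let $p_0=p$, $q_0=q$, and

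$$
p_{k+1}(x)=p_k(x)\,p_k(x+W_{k+1}),\qquad q_{k+1}(y)=q_k(y)\,q_k(y+W_{k+1}).
$$

The pairs $(x,y)$ and $(x+W_{k+1},y+W_{k+1})$ have the same difference. By induction, (3.1) holds for $p_k$ and $q_k$ with the same $v$ and $U$.

Set $h_k(x)=p_k(x)\,q_k(S_k-x)$. This function is determined by $T_k$. Since $S_k-X=Y_k$, we obtain

$$
h_k(X+v)\ge h_k(X)\qquad\text{on the event } E_k=\{Y_k-X\in U\}. \tag{3.3}
$$

Moreover, $q_{k+1}(S_{k+1}-x)=q_k(S_k-x-W_{k+1})\,q_k(S_k-x)$, so

$$
h_{k+1}(x)=h_k(x)\,h_k(x+W_{k+1}). \tag{3.4}
$$

In particular, $h_{k+1}(X)=h_k(X)h_k(\tilde X_k)$. As $h_0(X)=p(X)q(Y_0)$, induction shows that $h_k(X)>0$ almost surely.

*Step 3: translating the conditional law.* We claim that, for every Borel function $\varphi\ge0$,

$$
\mathbb E\left[\varphi(X+v,T_k)\,\frac{h_k(X+v)}{h_k(X)}\right]\le \mathbb E\,\varphi(X,T_k). \tag{3.5}
$$

For Borel $\psi\ge0$, translation invariance gives

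$$
\mathbb E\left[\psi(X+v)\frac{p(X+v)}{p(X)}\right]=\int_{\{p>0\}}\psi(x+v)\,p(x+v)\,d\lambda(x)\le\mathbb E\,\psi(X).
$$

The same holds for $Y_0$, $q$, and $-v$. Since $X$ and $Y_0$ are independent, we may apply these two inequalities in turn to $(x,y)\mapsto\varphi(x,x+y)$. This proves (3.5) for $k=0$.

Assume (3.5) for $k$. Let $\pi_t$ be the conditional law of $X$ given $T_k=t$. Let $\nu_t$ be the image under $x\mapsto x+v$ of the measure $\frac{h_k(x+v)}{h_k(x)}\,\pi_t(dx)$. By (3.5), each Borel set $B$ satisfies $\nu_t(B)\le\pi_t(B)$ for almost every $t$. Using a countable algebra that generates the Borel sets, and the monotone class theorem, we get $\nu_t\le\pi_t$ for almost every $t$. Consequently,

$$
\nu_t\otimes\nu_t\le\pi_t\otimes\pi_t .
$$

Integrate the function $(x,\tilde x)\mapsto\varphi(x,(t,\tilde x-x))$ against both sides and average over $t$. The difference $\tilde x-x$ is unchanged when both points move by $v$, so

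$$
\mathbb E\left[\varphi(X+v,T_{k+1})\,\frac{h_k(X+v)\,h_k(\tilde X_k+v)}{h_k(X)\,h_k(\tilde X_k)}\right]\le \mathbb E\,\varphi(X,T_{k+1}).
$$

By (3.4), this is (3.5) for $k+1$.

*Step 4: conclusion.* Apply (3.5) with $\varphi(x,T_k)=\|x-\bar X_k\|^2$. Together with (3.3), this gives

$$
\mathbb E\left[\|X+v-\bar X_k\|^2\,\mathbf 1_{E_k}\right]\le\sigma_k^2 .
$$

Since $\|v\|^2\le2\|X+v-\bar X_k\|^2+2\|X-\bar X_k\|^2$, we conclude from (3.2) that

$$
\|v\|^2\,\mathbb P(E_k)\le4\sigma_k^2\le 2^{2-k}\sigma_0^2 .
$$

The set $U$ is open, so $\mathbb P(Y-X\in U)\le\liminf_k\mathbb P(E_k)=0$. The coupling does not depend on $v$ or $U$, and the excluded points are covered by countably many such sets $U$. **Q.E.D.**

As an illustration, suppose that $p$ and $q$ are supported on $\{0,1\}^n$ and satisfy $p(x\wedge y)q(x\vee y)\ge p(x)q(y)$. The choice $v=\min(g,0)$ excludes every integer $g$ with a negative component. Hence $Y\ge X$, which is Holley's theorem [19].

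We now come to the main result.

**Theorem 3.2** *Under the assumption of Section 2, for any $\mu\ge0$ and any $I$ and $I'$, the random solutions can be coupled so that*

$$
X'-X\in\mathcal M(\delta b,\delta c).
$$

**Proof.** Let $p$ and $q$ be the densities of $X$ and $X'$, and use the coupling of Theorem 3.1. The difference $X'-X$ satisfies the first line of (2.2). It therefore suffices to show that any $g$ that satisfies the first line but not the second is excluded.

For such a $g$, choose $v\in\Lambda\setminus\{0\}$ with $v\sqsubset g$ and $\delta c^Tv\ge0$. Choose $\varepsilon\in(0,1)$ with $|v_i|+\varepsilon<|g_i|$ for all $i\notin I\cap I'$ such that $v_i\ne0$. Let $U=\{z:\|z-g\|_\infty<\varepsilon\}$.

Suppose that $y-x\in U$. We may assume $p(x)q(y)>0$, since (3.1) is otherwise trivial. For $i\in I\cap I'$, the integer $y_i-x_i$ equals $g_i$. With the choice of $\varepsilon$, this shows that $v\sqsubseteq y-x$. Write $F$ and $F'$ for the two objective functions. From (2.1),

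$$
F(x+v)+F'(y-v)\le F(x)+F'(y)-\delta c^Tv\le F(x)+F'(y). \tag{3.6}
$$

As $v\in\Lambda$, the points $x+v$ and $y-v$ are feasible for the first and the second program, respectively. If $\mu>0$, exponentiating (3.6) gives (3.1). If $\mu=0$, then $x$ and $y$ are optimal, and (3.6) forces $x+v$ and $y-v$ to be optimal as well. In that case (3.1) holds with equality. **Q.E.D.**

The next result shows that the displacements allowed by Theorem 3.2 are already needed for linear objectives with unique optimal solutions.

**Theorem 3.3** *Let $I=I'$ and $g\in\mathcal M(\delta b,\delta c)$.*

1. *If the programs are continuous or pure integer, there are a bounded box with indicator $f$ and a vector $c$ such that $0$ and $g$ are the unique optimal solutions of $(P)_{(0,c,I)}$ and $(P)_{(\delta b,\,c+\delta c,\,I)}$, respectively.*
2. *For any $I$ and any $t\in(0,1)$, let $g^t$ be obtained from $g$ by multiplying the components outside $I$ by $t$. Then the same statement holds with $g^t$ and $Ag^t$ in place of $g$ and $\delta b$.*

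**Proof.** Let $z$ denote $g$ in the first case and $g^t$ in the second. In both cases, every nonzero $v\in\Lambda$ with $v\sqsubseteq z$ has $\delta c^Tv<0$. Take the box $\{x: x\sqsubseteq z\}$ and $c=-\delta c/2$.

The feasible points of the first program are the vectors $v\in\Lambda$ with $v\sqsubseteq z$. Such a point costs $-\delta c^Tv/2$, which is positive unless $v=0$. The feasible points of the second program are the corresponding vectors $z-v$, and the cost of $z-v$ exceeds that of $z$ by $-\delta c^Tv/2$. **Q.E.D.**

So, for continuous and for pure integer programs, $\mathcal M(\delta b,\delta c)$ is exactly the smallest set for which Theorem 3.2 holds for all $f$, $b$, and $c$. It also decides questions of monotonicity. A set $J$ of variables can always be coupled to satisfy $X'_J\ge X_J$ if and only if $g_J\ge0$ throughout $\mathcal M(\delta b,\delta c)$. For $A=(1,\dots,1)$, $\delta b>0$, and $\delta c=0$, every irreducible displacement is nonnegative, and we recover the monotonicity found by Efron [7].

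**Example:** Let both programs be pure integer, with $A=(1,2,3)$, $\delta b=1$, and $\delta c=0$. Up to sign, the Graver elements are $(2,-1,0)$, $(3,0,-1)$, $(1,1,-1)$, $(1,-2,1)$, and $(0,3,-2)$. Hence

$$
\mathcal M(1,0)=\{(1,0,0),\ (-1,1,0),\ (0,-1,1),\ (-2,0,1),\ (0,2,-1)\}.
$$

Think of paying an amount $b$ from a finite supply of coins of values 1, 2, and 3, at any separable convex cost. If both $b$ and $b+1$ can be paid, a uniformly random cheapest payment of $b$ can be turned into a uniformly random cheapest payment of $b+1$ by one of these five moves.

To obtain numerical bounds we use a standard decomposition, as in [5].

**Lemma 3.1** *If $Ag=\delta b$, then $g=h+z^1+\dots+z^k$ with $k\le n-m$, where each $z^j$ is a circuit with $z^j\sqsubseteq g$, and $h$ is a convex combination of basic solutions whose nonzero components have the same signs as those of $g$.*

**Proof.** Consider the solutions of $Az=\delta b$ with $z_i=0$ if $g_i=0$ and $z_ig_i\ge0$ otherwise. They form a pointed polyhedron that contains $g$. Its vertices are basic solutions. Its recession cone has dimension at most $n-m$ and is generated by circuits. Carathéodory's theorem now gives the decomposition. All the terms lie in one orthant, so $z^j\sqsubseteq g$. **Q.E.D.**

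**Theorem 3.4** *Let $\delta c=0$. The coupling of Theorem 3.2 has the following properties.*

1. *If both programs are continuous, then*
$$\|X'-X\|\le\chi_A\|\delta b\|, \tag{3.7}$$
*and for no $A$ can the constant be decreased.*
2. *If both programs are pure integer and $A$ is totally unimodular, then (3.7) holds. If $[A\ \ \delta b]$ is also totally unimodular, then $X'-X$ is a basic solution of $Az=\delta b$, with entries in $\{0,\pm1\}$.*
3. *If both programs are pure integer and $A$ is integral with entries at most $a$ in absolute value, then*
$$\|X'-X\|_1\le(2ma+1)^m\,\|\delta b\|_1. \tag{3.8}$$

**Proof.** Let $g\in\mathcal M(\delta b,0)$, and decompose it as in Lemma 3.1.

In the first case $k=0$, since otherwise $z^1/2$ is a nonzero element of $\Lambda$ with $z^1/2\sqsubset g$. So $g=h$, and (3.7) follows from (2.3). Every basic solution belongs to $\mathcal M(\delta b,0)$, because the columns in its support are independent. Hence (2.3) and Theorem 3.3 show that the constant is attained.

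In the second case $k=0$ again. Otherwise a positive multiple of $z^1$ has entries in $\{0,\pm1\}$, and this multiple is $\sqsubseteq g$ because $g$ is integral. Thus (3.7) holds. If $[A\ \ \delta b]$ is totally unimodular, any basic solution $z$ appearing in $h$ has entries in $\{0,\pm1\}$. Then $g-z\in\Lambda$ and $g-z\sqsubseteq g$, so $g=z$.

In the third case, let $E$ be the $m\times m$ identity matrix. Write $(g,\delta b)$ as a sum of Graver elements of $[A\ \ {-E}]$, each of them $\sqsubseteq(g,\delta b)$. None has the form $(v,0)$, since $g$ is irreducible. Hence there are at most $\|\delta b\|_1$ of them, and Lemma 2.1 gives (3.8). **Q.E.D.**

These bounds do not involve $b$, $c$, $f$, or $\mu$, and (3.8) does not involve $n$. Taking expectations gives the following statement about a deterministic center.

**Corollary 3.1** *Under the respective hypotheses of Theorem 3.4, the bounds (3.7) and (3.8) hold for $\mathbb EX'-\mathbb EX$. In particular, they hold for the barycenter of the optimal set.*

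With $f(x)=-\nu\sum_i\ln x_i$, $\nu>0$, and $\mu=0$, inequality (3.7) is the integrated form of the bound on the analytic central path in Theorem 3.4 of [18]. For a linear program with a bounded feasible set, the curve $\mu\mapsto\mathbb EX$ is the central path of the entropic barrier [1, 3]. This path therefore obeys the same bound.

The derivatives in [18] are found by solving the linearized optimality conditions. The last result of this section shows that a finite displacement of a Gibbs distribution solves a system of the same form. Here we drop separability.

**Theorem 3.5** *Let both programs be continuous and $\mu>0$. Let $f:\mathbb R^n\to\mathbb R$ be any $\mathcal C^2$ function whose Hessians lie in a compact convex set $\mathcal K$ of symmetric positive definite matrices. Then there is a coupling for which $g=X'-X$ satisfies*

$$
Ag=\delta b,\qquad Hg+\delta c\in\operatorname{row}(A) \tag{3.9}
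$$

*for some $H\in\mathcal K$ that may depend on the outcome.*

**Proof.** Strong convexity makes both programs admissible. Suppose that $Ag=\delta b$ and that no $H\in\mathcal K$ satisfies (3.9). The compact convex set $\mathcal Kg+\delta c$ is then disjoint from $\operatorname{row}(A)$. By separation, there is $w$ with $Aw=0$ and $w^T(Hg+\delta c)>0$ for all $H\in\mathcal K$. By compactness, there are a small positive multiple $v$ of $w$ and an open set $U\ni g$ such that

$$
v^T\big(H(z-v)+\delta c\big)>0\qquad\text{for all } z\in U,\ H\in\mathcal K .
$$

For $z=y-x\in U$, we have

$$
f(x)+f(y)-f(x+v)-f(y-v)=v^T\left(\int_0^1\!\!\int_0^1\nabla^2f\big(x+sv+t(z-v)\big)\,ds\,dt\right)(z-v).
$$

The double integral belongs to $\mathcal K$. Hence $F(x+v)+F'(y-v)\le F(x)+F'(y)$, where $F$ and $F'$ are the two objectives. So $g$ is excluded, and Theorem 3.1 applies. **Q.E.D.**

## 4 Proximity, Concentration, and Order Relations

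This section contains three results, and **$A$ is integral in all of them**. The first allows the integrality requirements to change. The second shows that the random solution of a bounded pure integer program is concentrated when the Graver elements are short. The third turns from the solutions to their number.

We begin with proximity. The theorem of Cook, Gerards, Schrijver, and Tardos [5] places some integer optimum near each continuous optimum, and conversely. It does not say how the integer optima are spread over the optimal face. Kannan and Vempala [20] obtain nearly uniform integer points by rounding random real points, but they require the polytope to contain a large ball. The following result bounds a displacement instead, and needs no assumption of that kind.

**Theorem 4.1** *Let $\delta c=0$, and let $I$ and $I'$ be arbitrary. The coupling of Theorem 3.2 satisfies*

$$
\|X'-X\|_\infty\le\Delta\,\big(\|\delta b\|_1+n-m\big).
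$$

**Proof.** Decompose $g\in\mathcal M(\delta b,0)$ as in Lemma 3.1. By Cramer's rule, the entries of each $A_B^{-1}$ are at most $\Delta$ in absolute value, so $\|h\|_\infty\le\Delta\|\delta b\|_1$. Write $z^j=t_jv^j$, where $t_j>0$ and $v^j$ is integral with $\|v^j\|_\infty\le\Delta$. Then $v^j\in\Lambda$. If $t_j>1$, we would have $v^j\sqsubset g$, contrary to (2.2). Hence $\|z^j\|_\infty\le\Delta$ for each of the at most $n-m$ circuits. **Q.E.D.**

For $\delta b=0$, this compares the uniform optimal solution of an integer program with that of its relaxation. When the objective is constant it gives the following comparison of counting with volume.

**Corollary 4.1** *Let $\mathcal P=\{x: Ax=b,\ l\le x\le u\}$ be bounded and contain an integer point. A uniform point of $\mathcal P\cap\mathbb Z^n$ and a uniform point of $\mathcal P$ can be coupled within $\ell_\infty$-distance $(n-m)\Delta$. In particular, the average of the integer points lies within this distance of the centroid of $\mathcal P$.*

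The second result applies Theorem 3.2 to one variable at a time. Pemantle and Peres [23] used the same martingale argument to derive concentration from their coupling property.

**Theorem 4.2** *Let $X$ be the random solution, at any $\mu\ge0$, of a feasible pure integer program with $n>m$. Suppose that $f$ is infinite outside a bounded box $l\le x\le u$ with $l\ne u$. Let $\gamma$ be the largest $\ell_1$-norm of a Graver element of $A$. If $|\varphi(x)-\varphi(y)|\le\|x-y\|_1$ for all $x$ and $y$, then for $t>0$,*

$$
\mathbb P\big(\varphi(X)-\mathbb E\varphi(X)\ge t\big)\le\exp\left(-\frac{2t^2}{\gamma^2\,\|u-l\|^2}\right).
$$

**Proof.** Fix values of $X_1,\dots,X_{j-1}$, and let $s$ and $s'$ be two values of $X_j$ that occur with them with positive probability. Given either choice, the remaining components form the random solution of a program in the last $n-j$ variables. These two programs differ only in their right-hand sides. Couple them by Theorem 3.2, which does not use the rank assumption.

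The difference of the two complete vectors is an integer null vector $z=(0,\dots,0,s'-s,g)$ of $A$. Because $g$ is irreducible, every Graver element $\sqsubseteq z$ has a nonzero $j$th component. So $z$ is a sum of at most $|s'-s|$ Graver elements, and $\|z\|_1\le\gamma(u_j-l_j)$.

It follows that, given the past, the $j$th increment of the martingale $\mathbb E[\varphi(X)\mid X_1,\dots,X_j]$ lies in an interval of length $r_j=\gamma(u_j-l_j)$. The Azuma–Hoeffding inequality [22] bounds the upper tail of such a martingale by $\exp(-2t^2/\sum_jr_j^2)$. **Q.E.D.**

Apart from the factor $\gamma^2$, this is the bound for independent variables. By Lemma 2.1, that factor is bounded in terms of the number of rows and the largest entry of $A$.

The third result concerns pure integer programs in which $f$ has a bounded domain. We absorb $c$ into $f$ and set

$$
z(b)=\min\{f(x): Ax=b,\ x\in\mathbb Z^n\},\qquad Z_\mu(b)=\sum_{x\in\mathbb Z^n,\ Ax=b}e^{-f(x)/\mu},
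$$

with $z(b)=+\infty$ if the program is infeasible. If $f$ is the indicator of a box, then $Z_\mu(b)$ is the number of feasible solutions.

**Theorem 4.3** *For $\alpha,\beta\in\mathbb Z^m$, the following are equivalent.*

1. *For every $g\in\mathbb Z^n$ with $Ag=\alpha+\beta$, there is $v\in\mathbb Z^n$ with $v\sqsubseteq g$ and $Av=\alpha$.*
2. *For every $b$ and every separable convex $f$ with bounded domain,*
$$z(b+\alpha)+z(b+\beta)\le z(b)+z(b+\alpha+\beta).$$
3. *For every such $b$ and $f$ and every $\mu>0$,*
$$Z_\mu(b)\,Z_\mu(b+\alpha+\beta)\le Z_\mu(b+\alpha)\,Z_\mu(b+\beta).$$

**Proof.** The third statement implies the second, because $-\mu\ln Z_\mu(b)\to z(b)$ as $\mu\downarrow0$.

Assume the second statement, and let $g$ be as in the first. Take $b=0$ and let $f$ be the indicator of $\{x: x\sqsubseteq g\}$. Then $z(0)=z(\alpha+\beta)=0$, so $z(\alpha)$ is finite. This provides $v$.

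Now assume the first statement. Choose a vector $v(g)$ for each $g$ that it covers, and put $v(g)=0$ for all other $g\in\mathbb Z^n$. Fix $N\ge1$. Consider all quadruples $p_1,\dots,p_4$ of nonnegative, finitely supported functions on $\mathbb Z^n$ such that $p_1$ has at most $N$ nonzero values and

$$
p_1(x)\,p_2(y)\le p_3\big(x+v(y-x)\big)\,p_4\big(y-v(y-x)\big)\qquad\text{for all } x,y. \tag{4.1}
$$

Let $K$ be the least constant for which the convolutions satisfy $p_1*p_2\le K\,(p_3*p_4)$ pointwise for all these quadruples. The sum $(p_1*p_2)(s)$ has at most $N$ nonzero terms, and by (4.1) each is at most a term of $(p_3*p_4)(s)$. Hence $K\le N$.

For $w\in\mathbb Z^n$, put $p^w(x)=p(x)p(x+w)$. The quadruple $p_1^w,\dots,p_4^w$ is again of the kind considered. Expanding the squares and grouping the terms as in (3.4) gives

$$
\big((p_1*p_2)(s)\big)^2=\sum_w(p_1^w*p_2^w)(s-w)\le K\sum_w(p_3^w*p_4^w)(s-w)=K\big((p_3*p_4)(s)\big)^2 .
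$$

So $K\le\sqrt K$, and therefore $K\le1$. Summing over $s$, we get

$$
\Big(\sum p_1\Big)\Big(\sum p_2\Big)\le\Big(\sum p_3\Big)\Big(\sum p_4\Big). \tag{4.2}
$$

Finally, let $p_1,\dots,p_4$ be the restrictions of $e^{-f/\mu}$ to the integer solutions with right-hand sides $b$, $b+\alpha+\beta$, $b+\alpha$, and $b+\beta$, in this order. They satisfy (4.1) by (2.1). Since $N$ was arbitrary, (4.2) is the third statement. **Q.E.D.**

If $A$ is totally unimodular and $\alpha=\beta$, the first statement holds because $g/2$ lies in the integral polytope $\{v: v\sqsubseteq g,\ Av=\alpha\}$. In that case the third statement is the log-concavity established in [21]. Inequality (4.2) has the form of the four functions theorem of Ahlswede and Daykin [2]. Halikias, Klartag, and Slomka [15] proved it for exchange rules that satisfy a monotonicity condition, which the argument above does not need.

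## 5 Concluding remarks

We have described how the uniform distribution on a bounded optimal set responds to simultaneous changes in $b$ and $c$ when the objective is separable and convex. For continuous and for pure integer programs, the displacements required are exactly those that occur for unique optimal solutions. For mixed programs the same is true up to limits. Thus, in the worst case over objectives and bounds, choosing uniformly among tied solutions is no less stable than having no ties. The same coupling applies to Gibbs distributions and compares an integer program with its relaxation.

The results have three limitations. The matrix $A$ and the temperature are the same in both programs. The coupling is built for one pair of programs at a time. Finally, although the construction is explicit, it uses samples from conditional distributions, and we make no claim that these can be drawn in polynomial time.

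## References

[1] Abernethy, J. and Hazan, E., *Faster convex optimization: simulated annealing with an efficient universal barrier*, Proceedings of ICML, 2016.

[2] Ahlswede, R. and Daykin, D., *An inequality for the weights of two families of sets, their unions and intersections*, Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 43 (1978) 183-185.

[3] Bubeck, S. and Eldan, R., *The entropic barrier: exponential families, log-concave geometry, and self-concordance*, Mathematics of Operations Research 44 (2019) 264-276.

[4] Chen, Y. and Eldan, R., *Localization schemes: a framework for proving mixing bounds for Markov chains*, Proceedings of FOCS, 2022.

[5] Cook, W., Gerards, A., Schrijver, A., and Tardos, É., *Sensitivity theorems in integer linear programming*, Mathematical Programming 34 (1986) 251-264.

[6] Csikvári, P. and Imolay, A., *Covers, orientations and factors*, Electronic Journal of Combinatorics 27 (2020).

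[7] Efron, B., *Increasing properties of Pólya frequency functions*, Annals of Mathematical Statistics 36 (1965) 272-279.

[8] Eisenbrand, F., Hunkenschröder, C., and Klein, K.-M., *Faster algorithms for integer programs with block structure*, Proceedings of ICALP, 2018.

[9] Eisenbrand, F. and Weismantel, R., *Proximity results and faster algorithms for integer programming using the Steinitz lemma*, ACM Transactions on Algorithms 16 (2020).

[10] Feder, T. and Mihail, M., *Balanced matroids*, Proceedings of STOC, 1992.

[11] Forsgren, A., *On linear least-squares problems with diagonally dominant weight matrices*, SIAM Journal on Matrix Analysis and Applications 17 (1996) 763-788.

[12] Ginibre, J., *General formulation of Griffiths' inequalities*, Communications in Mathematical Physics 16 (1970) 310-328.

[13] Granot, F. and Veinott, A., *Substitutes, complements and ripples in network flows*, Mathematics of Operations Research 10 (1985) 471-497.

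[14] Graver, J., *On the foundations of linear and integer linear programming I*, Mathematical Programming 9 (1975) 207-226.

[15] Halikias, D., Klartag, B., and Slomka, B., *Discrete variants of Brunn–Minkowski type inequalities*, Annales de la Faculté des Sciences de Toulouse 30 (2021) 267-279.

[16] Hochbaum, D. and Shanthikumar, J., *Convex separable optimization is not much harder than linear optimization*, Journal of the ACM 37 (1990) 843-862.

[17] Hoffman, A., *On approximate solutions of systems of linear inequalities*, Journal of Research of the National Bureau of Standards 49 (1952) 263-265.

[18] Holder, A., Sturm, J., and Zhang, S., *Marginal and parametric analysis of the central optimal solution*, INFOR 39 (2001) 394-415.

[19] Holley, R., *Remarks on the FKG inequalities*, Communications in Mathematical Physics 36 (1974) 227-231.

[20] Kannan, R. and Vempala, S., *Sampling lattice points*, Proceedings of STOC, 1997.

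[21] Leake, J. and Mohammadi Yekta, M., *Log-concavity and approximate counting for totally unimodular polytopes*, arXiv:2609.39917, 2026.

[22] McDiarmid, C., *On the method of bounded differences*, in *Surveys in Combinatorics*, Cambridge University Press, 1989.

[23] Pemantle, R. and Peres, Y., *Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures*, Combinatorics, Probability and Computing 23 (2014) 140-160.

[24] Saumard, A. and Wellner, J., *Efron's monotonicity property for measures on $\mathbb R^2$*, Journal of Multivariate Analysis 166 (2018) 212-224.
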